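\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\square$}

\title{\LARGE \bf A short convergence proof for stochastic Tikhonov relaxation\\ in monotone generalized Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fabiani and Franci showed that a distributed Tikhonov scheme, drawing one sample per agent and iteration, converges almost surely to a variational equilibrium of a monotone stochastic game with shared constraints. Such results are usually proved by showing that the iterates keep up with the moving solution of a regularized problem. We give a shorter proof, which compares the iterates with two points that do not move: the least-norm solution and one auxiliary point, the latter weighted by the regularization parameter. We need neither the drift nor the convergence of the regularization path, and no preliminary bound on the iterates. The proof covers the whole theorem, including unbounded strategy sets, nonlinear constraints and step sizes that are not square summable, and it shows that one of the two noise conditions can be dropped.
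\end{abstract}

\section{Introduction}

In a stochastic generalized Nash equilibrium problem (SGNEP), several agents minimize expected costs under shared constraints. Motivated by price competition among ride-hailing platforms, Fabiani and Franci \cite{ff} proposed a distributed method for SGNEPs which adds a vanishing Tikhonov term to a projected primal-dual step. Their main result \cite[Th.~1]{ff} is almost sure convergence to a variational equilibrium, although the game is merely monotone and the sample size does not grow.

Iterative regularization goes back to the 1970s \cite{bruck,bak}, and the proof in \cite{ff} adapts its stochastic analysis by Koshal, Nedi\'c and Shanbhag \cite{kns}. That analysis rests on the \emph{Tikhonov path}, i.e., the exact solutions $y^k$ of the successive regularized problems. One shows that the path is bounded and convergent, estimates its drift $\|y^{k+1}-y^k\|$, proves a contraction towards $y^k$, moves the center to $y^{k+1}$, and checks that the contraction absorbs the cost of this move. The same pattern underlies \cite{yns} and the recent papers \cite{saj,th}. The most concise version we know is \cite[Lemma~4, Th.~6]{th}, which gives mean-square convergence of a related method on a compact set. For deterministic schemes there is a second route: one bounds the trajectory and then tracks the regularized residual, again through a drift estimate \cite{bn,chen}. Table~\ref{tab} compares these arguments with ours.

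\begin{table}[b]
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccc}
\toprule
 & Here & \cite{ff,kns} & \cite{th} & \cite[Th.~1]{chen}\\
\midrule
\textsc{Reference} & two points & path & path & residual\\
\textsc{Drift bound} & no & yes & yes & yes\\
\textsc{Operator} & lin.\ growth & Lipschitz & bounded & Lipschitz\\
\textsc{Convergence} & a.s. & a.s. & mean sq. & no noise\\
\bottomrule
\end{tabular}
\caption{Ingredients of some convergence proofs for regularized forward steps.}\label{tab}
\end{table}

We show that no moving target is needed. After recalling the problem (\S\ref{sec:game}) and the algorithm (\S\ref{sec:algo}), we make the following contributions:
\begin{itemize}
\item We replace the analysis of the path by one inequality, in which neither the iteration counter nor the step sizes appear (Lemma~\ref{lem:key});
\item We deduce \cite[Th.~1]{ff} from one scalar recursion, which gives boundedness and convergence together (\S\ref{sec:conv});
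\item We observe that the same proof works without a slow-variation condition on the regularization (\S\ref{sec:disc}).
\end{itemize}
Besides elementary convex analysis, we use only the three textbook facts below. No lemma of \cite{ff} or \cite{kns} is invoked.

\subsection{Notation and Preliminaries}

\paragraph{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|u\|_\Phi^2=\ip{\Phi u}{u}$ for $\Phi\succ0$. Vectors are stacked by $\op{col}$ and compared componentwise, $\nabla g$ is the Jacobian of $g$, and $\op{proj}$ is the Euclidean projection.

\paragraph{Operator theory}
Let $\mc C$ be a nonempty closed convex subset of a Euclidean space. A map $A$ is monotone on $\mc C$ if $\ip{A(u)-A(v)}{u-v}\ge0$ for all $u,v\in\mc C$. A point $v\in\mc C$ solves the variational inequality $\op{VI}(\mc C,A)$ if $\ip{A(v)}{u-v}\ge0$ for all $u\in\mc C$.

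\begin{fact}\label{f:vi}
\cite[Th.~2.3.3]{fp} If $A$ is continuous and monotone on $\mc C$ and $\mu>0$, then $\op{VI}(\mc C,A+\mu\op{Id})$ has a solution.\fin
\end{fact}

\begin{fact}[Karush--Kuhn--Tucker]\label{f:kkt}
\cite[\S28]{rock} Let $\Omega$ be convex, let $g$ have convex differentiable components, and let $\mc X=\{y\in\Omega: g(y)\le0\}$ satisfy Slater's condition. Then $x\in\mc X$ minimizes a linear function $\ip{f}{\cdot}$ on $\mc X$ if and only if, for some $\bar\lambda\ge0$, $\ip{\bar\lambda}{g(x)}=0$ and $\ip{f+\nabla g(x)^\top\bar\lambda}{y-x}\ge0$ for all $y\in\Omega$.\fin
\end{fact}

\paragraph{Graph theory}
Let $L$ be the Laplacian of a connected undirected graph on $N$ nodes, with weights $w_{ij}>0$ on the edges and $w_{ij}=0$ otherwise. Then $\LL=L\otimes\op{Id}_m$ is symmetric and positive semidefinite. Its kernel consists of the vectors $\mathbf 1_N\otimes\bar\lambda$, so its range consists of the vectors whose $N$ blocks sum to zero.

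\paragraph{Stochastic setting}
Given a filtration $(\mc F_k)$, we write $\EE_k=\EE[\,\cdot\mid\mc F_k]$, and a.s.\ means almost surely.

\begin{fact}\label{f:mart}
\cite[Ch.~12]{will} Let $Y_k$ be real and $\mc F_{k+1}$-measurable. Then $\sum_kY_k$ converges a.s.\ in each of two cases: (i) $\EE_kY_k=0$ and $\sum_k\EE_kY_k^2<\infty$ a.s.; (ii) $Y_k\ge0$ and $\sum_k\EE_kY_k<\infty$ a.s.\fin
\end{fact}

No unconditional moments are required here. If one stops just before the series of conditional moments exceeds a given level, the stopped sums form an $L^2$-bounded martingale in case (i), and are increasing and $L^1$-bounded in case (ii).

\section{Stochastic generalized Nash equilibrium problem}\label{sec:game}

We work in the setting of \cite{ff} and keep its numbering of the assumptions. Agent $i\in\mc I=\{1,\dots,N\}$ chooses $x_i\in\RR^n$ and, given the choices $x_{-i}$ of the others, solves
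\begin{equation}\label{eq:game}
\min_{x_i\in\Omega_i}\ \JJ_i(x_i,x_{-i})\quad\text{s.t.}\quad g(x_i,x_{-i})\le0,
\end{equation}
where $\JJ_i(x)=\EE[J_i(x,\xi)]$ for a random vector $\xi$, and $g:\RR^{nN}\to\RR^m$. Let $\Omega=\prod_i\Omega_i$ and $\mc X=\{x\in\Omega:g(x)\le0\}$.

\begin{assumption}\label{a:1}
The sets $\Omega_i$ are nonempty, closed and convex, and Slater's condition holds for $\mc X$.\fin
\end{assumption}

\begin{assumption}\label{a:2}
The map $g$ is Lipschitz continuous (so $\nabla g$ is bounded), and $g(x)=\sum_ig_i(x_i)$, where the $g_i:\RR^n\to\RR^m$ have convex differentiable components.\fin
\end{assumption}

\begin{assumption}\label{a:3}
Each cost $\JJ_i$ is convex and continuously differentiable in $x_i$.\fin
\end{assumption}

As in \cite{ff}, gradients and expectations are taken to commute, so that the pseudogradient is
\[
\FF(x)=\op{col}\big((\nabla_{x_i}\JJ_i(x))_{i}\big)=\op{col}\big((\EE[\nabla_{x_i}J_i(x,\xi)])_{i}\big).
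\]
Suppose that $x^*$ solves $\op{VI}(\mc X,\FF)$. Testing the inequality at the points $(y_i,x^*_{-i})\in\mc X$ and using convexity shows that $x_i^*$ solves \eqref{eq:game} given $x_{-i}^*$, for every $i$. Thus $x^*$ is an equilibrium of the game. Equilibria of this kind are called variational (v-SGNE).

\begin{assumption}\label{a:4}
$\op{VI}(\mc X,\FF)$ is solvable.\fin
\end{assumption}

\section{Distributed stochastic Tikhonov relaxation}\label{sec:algo}

\begin{algorithm}[t]
\caption{The iteration of Fabiani and Franci \cite{ff}}\label{alg}
Start from $x_i^0\in\Omega_i$, $z_i^0\in\RR^m$, $\lambda_i^0\in\RR^m_{\ge0}$. At step $k$, agent $i$ draws $\xi_i^k$ and sets
\begin{align*}
x_i^{k+1}&=\op{proj}_{\Omega_i}\big\{x_i^k-\alpha_k\gamma_i\big(\nabla_{x_i}J_i(x^k,\xi_i^k)\\
&\hspace{2.4cm}+\nabla g_i(x_i^k)^\top\lambda_i^k+E^x_{i,k}x_i^k\big)\big\},\\
z_i^{k+1}&=z_i^k-\alpha_k\nu_i\big(\textstyle\sum_jw_{ij}(\lambda_i^k-\lambda_j^k)+E^z_{i,k}z_i^k\big),\\
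\lambda_i^{k+1}&=\op{proj}_{\RR^m_{\ge0}}\big\{\lambda_i^k+\alpha_k\tau_i\big(g_i(x_i^k)-E^\lambda_{i,k}\lambda_i^k\\
&\hspace{1.5cm}+\textstyle\sum_jw_{ij}[(z_i^k-z_j^k)-(\lambda_i^k-\lambda_j^k)]\big)\big\}.
\end{align*}
\end{algorithm}

In Algorithm~\ref{alg}, each agent keeps a multiplier $\lambda_i$ and an auxiliary variable $z_i$, and exchanges them over a graph with weights $w_{ij}$. The gains $\gamma_i,\nu_i,\tau_i$ are positive, and the diagonal matrices $E^x_{i,k},E^z_{i,k},E^\lambda_{i,k}$ contain the regularization parameters. Each $\xi_i^k$ is a copy of $\xi$, independent of the past.

\begin{assumption}\label{a:5}
The communication graph is connected and undirected.\fin
\end{assumption}

Let $u=\op{col}(x,z,\lambda)$, $\mc C=\Omega\times\RR^{Nm}\times\RR^{Nm}_{\ge0}$, $G(x)=\op{col}((g_i(x_i))_i)$, and
\[
\A(u)=\begin{bmatrix}\FF(x)+\nabla G(x)^\top\lambda\\ \LL\lambda\\ \LL\lambda-G(x)-\LL z\end{bmatrix}.
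\]
Collect the inverse gains in the diagonal matrix $\Phi\succ0$ and the regularization parameters in $E_k=\op{diag}((\epsilon_j^k)_j)$. The algorithm becomes
\begin{equation}\label{eq:iter}
u^{k+1}=\op{proj}_{\mc C}\big(u^k-\alpha_k\Phi^{-1}(\A(u^k)+E_ku^k-\Delta^k)\big),
\end{equation}
where the error $\Delta^k$ has $x$-block $\FF(x^k)-\op{col}((\nabla_{x_i}J_i(x^k,\xi_i^k))_i)$ and is zero elsewhere. Let $\mc F_k$ be the history before the samples $\xi_i^k$ are drawn. Then $u^k$ is $\mc F_k$-measurable, $\Delta^k$ is $\mc F_{k+1}$-measurable, and $\EE_k\Delta^k=0$. Since $\Phi$ is a multiple of the identity on each of the blocks $x_i,z_i,\lambda_i$, which are projected separately,
\begin{equation}\label{eq:proj}
\|\op{proj}_{\mc C}(w)-p\|_\Phi\le\|w-p\|_\Phi\quad\text{for all }w\text{ and }p\in\mc C.
\end{equation}

\subsection{Convergence analysis}\label{sec:conv}

\begin{assumption}\label{a:6}
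The pseudogradient $\FF$ is Lipschitz continuous and monotone on $\Omega$.\fin
\end{assumption}

The first lemma is the usual primal-dual reformulation \cite{yp,fg}, which we prove for completeness. Let $\mc S$ be the solution set of $\op{VI}(\mc C,\A)$.

\begin{lemma}\label{lem:op}
Under Assumptions \ref{a:1}--\ref{a:6}:
\begin{enumerate}
\item[(i)] $\A$ is continuous and monotone on $\mc C$, and there is $\ell$ such that $\|\A(u)\|\le\ell(1+\|u\|)$ on $\mc C$;
\item[(ii)] the $x$-blocks of the points of $\mc S$ are exactly the v-SGNE. In particular, $\mc S\ne\emptyset$.\fin
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Differentiable convex functions are continuously differentiable, so $\A$ is continuous. It grows at most linearly because $\FF$ and $G$ are Lipschitz and $\nabla G$ is bounded. For $u,u'\in\mc C$, the terms in $z$ cancel and $\ip{\A(u)-\A(u')}{u-u'}$ equals
\begin{align*}
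&\ip{\FF(x)-\FF(x')}{x-x'}+\ip{\LL(\lambda-\lambda')}{\lambda-\lambda'}\\
&\quad+\ip{\lambda}{G(x')-G(x)-\nabla G(x)(x'-x)}\\
&\quad+\ip{\lambda'}{G(x)-G(x')-\nabla G(x')(x-x')}.
\end{align*}
All four terms are nonnegative, the last two by convexity.

(ii) Block by block, $u\in\mc C$ lies in $\mc S$ if and only if $\LL\lambda=0$, i.e., $\lambda=\mathbf 1_N\otimes\bar\lambda$ with $\bar\lambda\ge0$, and
\begin{gather}
\ip{\FF(x)+\nabla g(x)^\top\bar\lambda}{y-x}\ge0\quad\text{for all }y\in\Omega,\notag\\
G(x)+\LL z\le0,\qquad\ip{\mathbf 1_N\otimes\bar\lambda}{G(x)+\LL z}=0.\label{eq:comp}
\end{gather}
As $z$ varies, $G(x)+\LL z$ runs through the vectors whose blocks sum to $g(x)$, among them $\mathbf 1_N\otimes g(x)/N$. So \eqref{eq:comp} holds for some $z$ if and only if $g(x)\le0$ and $\ip{\bar\lambda}{g(x)}=0$. Now apply Fact~\ref{f:kkt} with $f=\FF(x)$, and Assumption~\ref{a:4}.
\end{proof}

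By continuity $\mc S$ is closed, so we may fix $u^*\in\mc S$ of least Euclidean norm. The Tikhonov term acts on the squared distance to $u^*$ through
\begin{equation}\label{eq:polar}
2\ip{u}{u-u^*}=\|u-u^*\|^2+\|u\|^2-\|u^*\|^2 .
\end{equation}
The only obstacle to a contraction is that $\|u\|^2-\|u^*\|^2$ may be negative. One auxiliary point repairs this for all $u$ at once, up to any prescribed tolerance.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{a:1}--\ref{a:6}, for every $\delta>0$ there are $v\in\mc C$ and $t>0$ such that, for all $u\in\mc C$,
\begin{equation}\label{eq:key}
2\ip{u}{u-u^*}+2t\ip{\A(u)}{u-v}\ge\|u-u^*\|^2-\delta .
\end{equation}
\end{lemma}

\begin{proof}
For $\mu>0$, let $v_\mu$ solve $\op{VI}(\mc C,\A+\mu\op{Id})$ (Fact~\ref{f:vi}). Some $\mu$ satisfies $\|v_\mu\|^2\ge\|u^*\|^2-\delta$. Otherwise the $v_\mu$ would have, as $\mu\to0$, a cluster point of smaller norm than $u^*$, and this point would lie in $\mc S$ by continuity. For such a $\mu$, let $v=v_\mu$ and $t=1/\mu$. By monotonicity and the choice of $v$,
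\begin{align*}
2t\ip{\A(u)}{u-v}&\ge2t\ip{\A(v)}{u-v}\ge2\ip{v}{v-u}\\
&\ge\|v\|^2-\|u\|^2\ge\|u^*\|^2-\|u\|^2-\delta .
\end{align*}
Adding \eqref{eq:polar} gives \eqref{eq:key}.
\end{proof}

The last two assumptions of \cite{ff} concern the parameters and the noise.

\begin{assumption}\label{a:7}
$\alpha_k=(k+\eta)^{-a}$ and $\epsilon_j^k=(k+\zeta_j)^{-b}$, where $\eta,\zeta_j>0$, $0<b<a$ and $a+b<1$.\fin
\end{assumption}

\begin{assumption}\label{a:8}
Almost surely,
\begin{equation}\label{eq:noise}
\textstyle\sum_k\alpha_k^2\,\EE_k\|\Delta^k\|_\Phi^2<\infty,
\end{equation}
and $(\alpha_k/\min_j\epsilon_j^k)\,\EE_k\|\Delta^k\|_\Phi^2\to0$.\fin
\end{assumption}

In \cite{ff} the offsets $\eta,\zeta_j$ are drawn at random before the run; we condition on their values. With $\epsilon_k=(k+1)^{-b}$ and $\beta_k=\alpha_k\epsilon_k$, Assumption~\ref{a:7} gives
\begin{equation}\label{eq:steps}
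\begin{gathered}
\epsilon_k\downarrow0,\qquad\alpha_k=o(\epsilon_k),\qquad\textstyle\sum_k\beta_k=\infty,\\
\|E_k-\epsilon_k\op{Id}\|=o(\epsilon_k).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm}
(Cf.\ \cite[Th.~1]{ff}.) Under Assumptions \ref{a:1}--\ref{a:8}, the iterates of Algorithm~\ref{alg} satisfy $u^k\to u^*$ a.s. In particular, $x^k$ converges a.s.\ to a v-SGNE of \eqref{eq:game}.\fin
\end{theorem}

\begin{proof}
Fix $\delta>0$, take $v$ and $t$ from Lemma~\ref{lem:key}, and set
\begin{equation}\label{eq:V}
V_k=\delta+\|u^k-u^*\|_\Phi^2+t\epsilon_k\|u^k-v\|_\Phi^2 .
\end{equation}
The constants and rates implicit in $O(\cdot)$ and $o(\cdot)$ below are deterministic and may depend on $\delta$. The first two terms of \eqref{eq:V} give $1+\|u^k\|=O(\sqrt{V_k})$. Hence, by Lemma~\ref{lem:op}(i),
\begin{equation}\label{eq:size}
u^k,\ \ u^k-u^*,\ \ u^k-v,\ \ \A(u^k)\quad\text{are all }O(\sqrt{V_k}).
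\end{equation}

\emph{The recursion.} Let $h^k=\A(u^k)+E_ku^k$ and $p\in\{u^*,v\}$. By \eqref{eq:iter} and \eqref{eq:proj},
\begin{align}
&\|u^{k+1}-p\|_\Phi^2-\|u^k-p\|_\Phi^2\notag\\
&\ \le-2\alpha_k\ip{h^k-\Delta^k}{u^k-p}+\alpha_k^2\|h^k-\Delta^k\|_{\Phi^{-1}}^2\notag\\
&\ \le-2\alpha_k\ip{\A(u^k)}{u^k-p}-2\beta_k\ip{u^k}{u^k-p}\notag\\
&\qquad+o(\beta_k)V_k+e_k(p),\label{eq:one}
\end{align}
where $e_k(p)=2\alpha_k\ip{\Delta^k}{u^k-p}+2\alpha_k^2\|\Delta^k\|_{\Phi^{-1}}^2$. The last step uses \eqref{eq:size} and the fact that $\alpha_k^2$ and $\alpha_k\|E_k-\epsilon_k\op{Id}\|$ are $o(\beta_k)$.

Add \eqref{eq:one} for $p=u^*$ to $t\epsilon_k$ times \eqref{eq:one} for $p=v$. Of the four inner products, two are harmless: $\ip{\A(u^k)}{u^k-u^*}\ge\ip{\A(u^*)}{u^k-u^*}\ge0$, and $t\epsilon_k\beta_k\ip{u^k}{u^k-v}=o(\beta_k)V_k$. The other two add up to $-\beta_k$ times the left side of \eqref{eq:key} at $u=u^k$. Since $\epsilon_{k+1}\le\epsilon_k$, we get
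\[
V_{k+1}\le(1+o(\beta_k)+\rho_k)V_k-\beta_k(\|u^k-u^*\|^2-\delta),
\]
where $\rho_k=(e_k(u^*)+t\epsilon_ke_k(v))/V_k$. Choose $c\in(0,\frac12]$, depending only on $\Phi$, with $\|\cdot\|^2\ge2c\|\cdot\|_\Phi^2$. By \eqref{eq:V} and \eqref{eq:size}, $\|u^k-u^*\|^2\ge(2c-o(1))V_k-\delta$. Thus, for all large $k$,
\begin{equation}\label{eq:rec}
V_{k+1}\le(1-c\beta_k+\rho_k)V_k+2\delta\beta_k .
\end{equation}

\emph{The limit.} By \eqref{eq:size} and $V_k\ge\delta$,
\[
\rho_k=\alpha_k\ip{\Delta^k}{r^k}+s_k\alpha_k^2\|\Delta^k\|_{\Phi^{-1}}^2,
\]
where the vector $r^k$ and the scalar $s_k\ge0$ are $\mc F_k$-measurable and $O(1)$. By \eqref{eq:noise} and the two cases of Fact~\ref{f:mart}, $\sum_k\rho_k$ converges a.s. Fix an outcome where it does, so that $q_k=\exp(\sum_{j\ge k}\rho_j)\to1$. Multiplying \eqref{eq:rec} by $q_{k+1}$ and using $1+y\le e^y$ gives
\[
q_{k+1}V_{k+1}\le e^{-c\beta_k}q_kV_k+2\delta q_{k+1}\beta_k .
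\]
As $\beta_k\to0$, the last term is eventually at most $(3\delta/c)(1-e^{-c\beta_k})$. From then on,
\[
q_{k+1}V_{k+1}-3\delta/c\le e^{-c\beta_k}\,(q_kV_k-3\delta/c).
\]
Since $\sum_k\beta_k=\infty$ and $q_k\to1$, it follows that
\[
\limsup_{k}\|u^k-u^*\|_\Phi^2\le\limsup_kV_k\le3\delta/c\quad\text{a.s.}
\]
Taking $\delta=1,\frac12,\frac13,\dots$ proves that $u^k\to u^*$ a.s. By Lemma~\ref{lem:op}(ii), the $x$-block of $u^*$ is a v-SGNE.
\end{proof}

\begin{remark}
Several ingredients are classical. The cluster point argument in Lemma~\ref{lem:key} is one step of the usual study of the Tikhonov path \cite[\S12.2]{fp}. Fixed test points are customary in gap estimates for averaged iterates, see, e.g., \cite{ky}. Absorbing a perturbation into a convergent product is a device of Robbins and Siegmund \cite{rs}, and the closing comparison is in the style of Chung \cite{chung}. What we have not seen elsewhere is the pairing of \eqref{eq:key} with the function \eqref{eq:V}.\fin
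\end{remark}

\begin{remark}
In \cite[Lemma~1]{ff}, $\A$ is stated to be Lipschitz continuous. This holds for affine $g$, as in the ride-hailing model, but may fail for nonlinear $g$, a feature of such operators also noted in \cite{th}. For instance, $g(x)=\sqrt{1+x^2}-2$ on $\Omega=\RR$ satisfies Assumptions \ref{a:1} and \ref{a:2}, while the $x$-derivative of $\lambda g'(x)$ at $x=0$ is $\lambda$, which is unbounded. Our proof uses only continuity and linear growth, so it covers these constraints for every exponent in Assumption~\ref{a:7}, including $a\le\frac12$.\fin
\end{remark}

\subsection{Discussion on the parameter sequences}\label{sec:disc}

In a path-following proof, each decrease of $\epsilon_k$ moves the target and must be paid for. This is the source of conditions such as
\begin{equation}\label{eq:slow}
|\epsilon_{k-1}-\epsilon_k|/(\alpha_k\epsilon_k^2)\to0,
\end{equation}
see \cite[Th.~6]{th}. In \eqref{eq:V}, by contrast, $\epsilon_k$ is the weight of a nonnegative term, so decreasing it costs nothing.

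Accordingly, Assumptions \ref{a:7} and \ref{a:8} entered the proof only through \eqref{eq:noise} and \eqref{eq:steps}, and Theorem~\ref{thm} holds for all positive deterministic sequences with these properties. The second half of Assumption~\ref{a:8} is unnecessary. One may also take $a+b=1$, or use $E_k=\epsilon_k\op{Id}$ with $\epsilon_k$ rounded down to a power of two, although both choices violate \eqref{eq:slow}. This agrees with the deterministic continuous-time theory of Cominetti, Peypouquet and Sorin \cite{cps}, where a vanishing, nonintegrable parameter of bounded variation suffices.

The agents may also use their own offsets, with steps $(k+\eta_i)^{-a}$. This multiplies $h^k$ and $\Delta^k$ by a deterministic diagonal matrix $D_k=\op{Id}+O(1/k)$. Since $1/k=o(\epsilon_k)$, the change in $h^k$ contributes another $o(\beta_k)V_k$ to \eqref{eq:one}. The error $D_k\Delta^k$ is still centered and satisfies \eqref{eq:noise}, so the rest of the proof is unchanged.

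\section{Conclusion}

The almost sure convergence theorem of \cite{ff} follows from one static inequality and one scalar recursion. Adding a second squared distance, weighted by the regularization parameter, to the distance from the least-norm solution removes the need to follow the Tikhonov path. The hypotheses that served only to follow it can then be dropped as well.

\end{document}
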